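\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title[Anchored Gaussian mixtures]{Sharp conditions for consistency and exact state selection in anchored Gaussian mixtures for copy number variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Wang, Wu and Xi estimate the proportions of copy number states from $n$ individuals and $p$ probes by fitting a Gaussian mixture whose means are tied to known anchors by a prior of precision $\lambda$. They state consistency, without rates, in three regimes of $(n,p)$. We prove consistency whenever $\log\log n\ll\lambda\ll np$, with no relation between $n$ and $p$, and show that the estimator agrees with the one computed from the true states up to the bias of the prior and an error exponentially small in $p$. Neither end of this range can be improved in general; in particular, two of the earlier statements fail for slowly growing $\lambda$. We also find a sharp threshold for model selection. Although the proportions are not penalized, all absent states receive proportion exactly zero, with probability tending to one, when $(\log n)/p$ stays below an explicit constant. Above that constant this fails for $\lambda=O(\sqrt{np})$.
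\end{abstract}
\maketitle

\section{Introduction}

Association studies of copy number variation (CNV) ask whether the copy number states at a locus occur in different proportions among cases and controls. The states are not observed, so the probe intensities are usually modelled by a Gaussian mixture \cite{Barnes}. At most loci some states do not occur. The mixture is then overfitted, and a component intended for a deletion may end up describing part of the normal population.

Wang, Wang, Wu and Xi \cite{W} address this with a normal prior on each component mean, centred at a known anchor, whose precision $\lambda$ grows with the amount of data. Their main result, Theorems 2.3--2.5 of \cite{W}, states that the posterior mode is consistent and correctly labelled in three regimes for the sample size $n$ and the bin length $p$: when $n$ is fixed, when $p$ is fixed, and when both grow with $ne^{-p}\to0$. It gives no rates, and it leaves open whether an absent state is actually removed from the fit.

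Other work on overfitted mixtures falls roughly into two groups. The first studies rates, and finds that merging components converge more slowly than $n^{-1/2}$, especially when the variances are unknown \cite{Chen,HN,MH}. Recent weak limits \cite{Le} assume strong identifiability. For repeated measurements, Wei and Nguyen \cite{WN} obtained posterior rates $n^{-1/2}$ for proportions and $(np)^{-1/2}$ for component parameters, up to logarithms, when the number of components is known and $p$ is bounded. Equivalence with the estimator that knows the labels is familiar for grouped panels with $n$ at most polynomial in $p$ \cite{BM}. The second group removes superfluous components through a prior or penalty on the proportions \cite{RM,HPZ}, or fixes labels by assigning some observations in advance \cite{KP}. Exact zeros of unpenalized proportions have been found in topic models \cite{Bing}.

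In this paper we analyse the estimator of \cite{W} along every sequence with $np\to\infty$. Theorem \ref{T1} gives consistency under a weaker condition on the anchors, together with rates and oracle efficiency. Theorem \ref{T2} shows that its hypotheses are needed, and gives counterexamples to Theorems 2.4 and 2.5 of \cite{W} for slowly growing $\lambda$. Theorem \ref{T3} gives the threshold, with its exact constant, for recovery of the set of states present. As an application we obtain the null distribution of the case-control test for long bins.

\section{Methods}

\subsection{Model formulation}

Fix the number of states $K\ge2$ (it is $5$ in \cite{W}) and a box $\Xi=[-R,R]\times[v_-,v_+]$ with $0<v_-<v_+$. For $\xi=(\mu,v)\in\Xi$, let $f_\xi$ be the density of $N(\mu\one_p,v\mathbf I_p)$. A parameter $\theta=(\alpha_k,\xi_k)_{k\le K}\in\Theta$ consists of a probability vector and $K$ points of $\Xi$, and $h_\theta=\sum_k\alpha_kf_{\xi_k}$.

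The states present form a nonempty set $S\subseteq\{1,\dots,K\}$. Each $j\in S$ has a fixed proportion $\alpha_j^*>0$ and a fixed parameter $\xi_j^*=(\mu_j^*,v_j^*)$ in the interior of $\Xi$. The pairs $(Z_i,X_i)$, $i\le n$, are independent, $\Pr(Z_i=j)=\alpha_j^*$, and given $Z_i=j$ the vector $X_i$ has density $f_j=f_{\xi_j^*}$. Only the $X_i$ are observed. Put $n_k=\#\{i:Z_i=k\}$. For $j\in S$, the \emph{oracle estimator} $\tilde\xi_j$ consists of the empirical mean and variance of the $n_jp$ measurements from state $j$.

All limits are taken along an arbitrary sequence of triples $(n,p,\lambda)$ with $n\ge|S|$, $\lambda>0$ and $np\to\infty$. We condition on the event that $n_j\ge1$ for all $j\in S$. This makes no difference when $n\to\infty$. For fixed $n$ our conclusions then hold given any list of states in which all of $S$ occurs, which is the setting of \cite[Theorem 2.3]{W}.

\subsection{Choosing the precision of the prior}

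Let $\tau_1<\dots<\tau_K$ be anchors in $(-R,R)$. The estimator $\hat\theta$ of \cite{W} is any measurable maximizer over $\Theta$ of $\ell-\lambda J$, where
\[
\ell(\theta)=\sum_{i=1}^n\log h_\theta(X_i),\qquad J(\theta)=\frac12\sum_{k=1}^K(\mu_k-\tau_k)^2 .
\]
Complete the true parameter $\theta^*$ by setting $\alpha_k^*=0$ and $\xi_k^*=(\tau_k,v_-)$ for $k\notin S$. Write $h^*=h_{\theta^*}$ and $\hat h=h_{\hat\theta}$. Define
\begin{align*}
U_\eta&=\{\theta:|\xi_j-\xi_j^*|\le\eta\text{ for }j\in S,\ |\mu_k-\tau_k|\le\eta\text{ for }k\notin S\},\\
V_\eta&=\{\theta\in U_\eta:|\alpha_k-n_k/n|\le\eta\text{ for all }k\}.
\end{align*}
We call $\hat\theta$ \emph{consistent} if $\Pr(\hat\theta\in V_\eta)\to1$ for every $\eta>0$. This is the conclusion of the three theorems of \cite{W}. Our condition on the anchors is the following.
\begin{itemize}
\item[(A)] The identity is the only minimizer of $\sum_{j\in S}(\mu_j^*-\tau_{\pi(j)})^2$ over injections $\pi:S\to\{1,\dots,K\}$.
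\end{itemize}
It follows from the assumption $|\mu_j^*-\tau_j|<\frac12\min_k(\tau_{k+1}-\tau_k)$ of \cite{W}. If all states are present, it only requires the true means to increase. Under (A) the numbers $\mu_j^*$ $(j\in S)$ and $\tau_k$ $(k\notin S)$ are distinct, since otherwise a swap or a reassignment would not increase the cost.

Let
\[
b=\begin{cases}1&\text{if $p$ is fixed and }v_+<2\max_{j\in S}v_j^*,\\ \log\log(n+15)&\text{otherwise.}\end{cases}
\]
Two lemmas precede the main result. They use the distances
\[
H(\theta)=\|\sqrt{h_\theta}-\sqrt{h^*}\|_2,\qquad D(\theta)=\sum_k|\alpha_k-\alpha_k^*|+\sum_{j\in S}|\xi_j-\xi_j^*| .
\]

\begin{lemma}\label{L1}
There are constants $c,C>0$ such that
\[
\sup_{\theta\in\Theta}\{\ell(\theta)-\ell(\theta^*)+c\,nH^2(\theta)\}\le Cb+O_P(1).
\]
\end{lemma}

\begin{lemma}\label{L2}
Under (A) there are $c,\eta>0$ such that $H(\theta)\ge cD(\theta)$ for all $p$ and all $\theta\in U_\eta$ with $D(\theta)\le\eta$.
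\end{lemma}

The order $\log\log n$ goes back to Hartigan \cite{Ha} and Liu and Shao \cite{LS}, for two components with known variance. Lemma \ref{L2} is a first-order inverse bound of the usual kind \cite{Chen,WN}.

\begin{theorem}\label{T1}
Suppose that (A) holds, $\lambda/b\to\infty$ and $\lambda/(np)\to0$.
\begin{itemize}
\item[(a)] The estimator $\hat\theta$ is consistent.
\item[(b)] There is $c>0$ such that, with $r=e^{-cp}\{\sqrt{b/n}+\lambda/(np)\}$,
\[
\hat\alpha_k-\frac{n_k}n=O_P(r)\quad(k\le K),\qquad
\hat\xi_j-\tilde\xi_j=O_P\Big(r+\frac\lambda{np}\Big)\quad(j\in S).
\]
\end{itemize}
\end{theorem}

For $\lambda=O(\sqrt{np})$ the rates are therefore $n^{-1/2}$ for all proportions and $(np)^{-1/2}$ for the means and variances of the states present, up to a factor $1+e^{-cp/2}\sqrt b$. If $\lambda=o(\sqrt{np})$ and $p/\log(2b)\to\infty$, the errors in (b) are $o_P((np)^{-1/2})$. Then $\hat\theta$ has the limit law of the oracle; for instance,
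\[
\sqrt{n_jp}\,(\hat\xi_j-\xi_j^*)\xrightarrow{d}N\big(0,\operatorname{diag}(v_j^*,2v_j^{*2})\big).
\]
The next theorem shows why each hypothesis is there.

\begin{theorem}\label{T2}
\begin{itemize}
\item[(a)] If $\lambda/b\to\infty$ and some injection in (A) has strictly smaller cost than the identity, then $\hat\theta$ is not consistent.
\item[(b)] If (A) holds, $\mu_j^*\ne\tau_j$ for some $j\in S$, and $\hat\theta$ is consistent, then $\lambda/(np)\to0$.
\item[(c)] Suppose that (A) holds, $|S|<K$, $n\to\infty$ and $\log n=o(p)$. Put $\Delta=\min_{j\in S,k\notin S}|\mu_j^*-\tau_k|$. If $\limsup\lambda/\log\log n<\Delta^{-2}$, then $\Pr(\hat\theta\in V_\eta)\to0$ for some $\eta>0$.
\item[(d)] Let $p=1$, $K\ge3$, $S=\{1,K\}$, $\xi_j^*=(\tau_j,1)$ for $j\in S$, and $v_+=2$. There is an increasing sequence $\lambda\to\infty$ with $\lambda=o(n)$ such that $\Pr(\hat\theta\in V_\eta)\to0$ for some $\eta>0$.
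\end{itemize}
\end{theorem}

In \cite{W}, $\lambda$ may diverge arbitrarily slowly. Theorem \ref{T1} confirms this when $n$ is fixed and when $b=1$. It is false in general: part (c), with $n=p$ and $\lambda=\log\log\log(np)$, contradicts \cite[Theorem 2.5]{W}, and part (d) contradicts \cite[Theorem 2.4]{W}. Part (d) also shows that the strict inequality in the definition of $b$ is needed. It rests on the known fact that doubling a variance makes the Fisher information for a proportion infinite \cite{CL}.

\subsection{Exact selection of the states}

Let $\hat S=\{k:\hat\alpha_k>0\}$. For an absent state $k$ put
\[
\kappa_k=\min_{j\in S}\frac{(\tau_k-\mu_j^*)^2}{2v_j^*},\qquad\text{and let}\qquad\kappa=\min_{k\notin S}\kappa_k .
\]
At $\log n\approx\kappa_kp$ the most extreme bin averages in the sample begin to reach the anchor $\tau_k$.

\begin{theorem}\label{T3}
Suppose that (A) holds and $|S|<K$.
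\begin{itemize}
\item[(a)] Let $\gamma=\limsup(\log n)/p$. There is a constant $C_0$, depending on the model and on $\gamma$, with the following property. If $\lambda\to\infty$ and $C_0b\le\lambda=o(np)$, then
\[
\Pr(\hat\alpha_k=0,\ \hat\mu_k=\tau_k)\to1\quad\text{for every $k\notin S$ with }\kappa_k>\gamma .
\]
If moreover $\gamma<\kappa$, then $\Pr(\hat S=S)\to1$ and $\hat\theta$ is consistent.
\item[(b)] If $p\to\infty$, $\liminf(\log n)/p>\kappa$, $\lambda/b\to\infty$ and $\lambda=O(\sqrt{np})$, then $\limsup\Pr(\hat S=S)<1$.
\end{itemize}
\end{theorem}

The constant $\kappa_k$ is a Kullback--Leibler divergence, and the mechanism is the one found by Chatterjee and Diaconis \cite{CD} for importance sampling. An average of likelihood ratios stays near zero until the log sample size reaches the divergence. Theorems \ref{T2}(c) and \ref{T3}(a) together determine the smallest admissible precision up to a constant factor when $n\to\infty$ and $\log n=o(p)$.

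\subsection{The case-control test}

Let a second, independent sample have size $n'$, with its own means, variances and precision. Write $F(\alpha)$ and $F'(\alpha)$ for the two log likelihoods with the means and variances held at their separate estimates. The conditional statistic of \cite{W} is $\Lambda=\max F+\max F'-\max(F+F')$, with maxima over all probability vectors of length $K$.

\begin{proposition}\label{P1}
Suppose that both samples satisfy the hypotheses of Theorem \ref{T1} and have the same true proportions, with $|S|\ge2$. If $n,n'\to\infty$ and $\log(n+n')=o(p)$, then $2\Lambda\xrightarrow{d}\chi^2_{|S|-1}$.
\end{proposition}

By Theorem \ref{T3}(a), the degrees of freedom can be read off from $\hat S$.

\section{Discussion}

For long bins, a precision with $\log\log n\ll\lambda\ll\sqrt{np}$ gives correct labels, exact removal of absent states, oracle efficiency and a calibrated test. The fast rates use the information in the anchors, so they do not conflict with lower bounds for general overfitted mixtures.

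The results concern global maximizers, with $K$ and the true parameters fixed. We have not treated proportions that tend to zero, or the model with probe-specific parameters in \cite[Theorem 2.7]{W}. We do not know whether $\sqrt b$ can be removed from Theorem \ref{T1}(b), nor the best value of $C_0$.

\section{Appendix}

\subsection{Notation and preliminary facts}

We abbreviate ``with probability tending to one'' to w.h.p. Passing to subsequences, we may assume that each of $n$ and $p$ is constant or tends to infinity. The conditioning event has probability bounded away from zero, so unconditional $O_P$, $o_P$ and w.h.p.\ statements remain valid under it. Choose $0<a\le\min_S\alpha_j^*$ such that w.h.p.\ $n_j/n\ge2a$ for all $j\in S$. Positive constants $c,C$ may change from line to line and do not vary along the sequence; the constant in an exponent $-cp$ does not depend on $a$. We write $P$ for the law of $(Z,X)$ and $P_n$ for the empirical measure.

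The proportions $\hat\alpha$ maximize a concave function on the simplex, so
\begin{equation}\label{kkt}
P_n(f_{\hat\xi_k}/\hat h)\le1\quad\text{for all $k$, with equality if }\hat\alpha_k>0 .
\end{equation}

Let $t(x)=(1,\bar x,|x|^2/p)$ and $M(\xi)=\int tf_\xi=(1,\mu,\mu^2+v)$. The function $p^{-1}\log f_\xi$ is linear in $t$, with coefficients that are smooth in $\xi$ and free of $p$. Hence, uniformly on $\Xi$,
\begin{equation}\label{lin}
|\nabla_\xi\log f_\xi|\le Cp|t|,\qquad
\frac1p\log\frac{f_\xi}{f_j}=-\KL(\xi_j^*,\xi)+O(|t-M(\xi_j^*)|),
\end{equation}
where $\KL$ is the divergence between univariate normal laws.

Assume (A), and let $G_j=\{x:|t(x)-M(\xi_j^*)|\le\rho\}$. Fix $\rho$, and then $\eta_0$, small enough. The sets $G_j$ are then disjoint, and for $\theta\in U_{\eta_0}$, $j\in S$ and $k\ne j$,
\begin{equation}\label{sep}
f_{\xi_k}\le e^{-cp}f_{\xi_j}\ \text{ on }G_j,\qquad
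\int_{G_j^c}|t|^2f_{\xi_j}+\int_{G_j}|t|^2f_{\xi_k}\le Ce^{-cp}.
\end{equation}
The first bound follows from \eqref{lin}, because $\mu_k$ stays away from $\mu_j^*$. The second follows from normal and chi-square tail bounds and the Cauchy--Schwarz inequality. Put $U^+=\{\theta\in U_{\eta_0}:\min_S\alpha_j\ge a\}$ and $w_{j,\theta}=\alpha_jf_{\xi_j}/h_\theta$. Then
\begin{equation}\label{post}
|w_{j,\theta}-\one\{l=j\}|\le Ce^{-cp}\quad\text{on }G_l\qquad(\theta\in U^+,\ j,l\in S).
\end{equation}

Finally, consider a family of functions of $(z,t(x))$ given by one formula in arithmetic operations, comparisons, $\exp$ and $\log$, with finitely many real parameters, among them $p$. It is definable in the real exponential field, which is o-minimal \cite{Wi}. It is therefore a VC-subgraph class \cite{La}, with index bounded independently of $p$. For such a class with envelope $\Phi$,
\begin{equation}\label{vc}
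E\sup_\psi|(P_n-P)\psi|\le Cn^{-1/2}\|\Phi\|_{L^2(P)},
\end{equation}
and for fixed $p$ the uniform law of large numbers holds if $P\Phi<\infty$ \cite[Theorems 2.4.3, 2.6.7 and 2.14.1]{VW}.

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Steps 1 and 2 use only (A), $\lambda\to\infty$ and $\lambda=o(np)$. By optimality,
\begin{equation}\label{basic}
\ell(\hat\theta)-\ell(\theta^*)\ge\lambda\{J(\hat\theta)-J(\theta^*)\}\ge-C\lambda D(\hat\theta).
\end{equation}

\emph{Step 1: every true component is approached by a fitted one.} If $p$ is constant, Lemma \ref{L1} and \eqref{basic} give $H(\hat\theta)=o_P(1)$. Finite normal mixtures are identifiable and $\Theta$ is compact, so
\begin{equation}\label{weak}
\textstyle\sum_k\hat\alpha_k\delta_{\hat\xi_k}\to\sum_{j\in S}\alpha_j^*\delta_{\xi_j^*}\quad\text{weakly, in probability.}
\end{equation}
If $p\to\infty$, use $h_\theta\le\max_kf_{\xi_k}$, $h^*\ge af_j$ and \eqref{lin} to get
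\[
-o(1)\le\frac{\ell(\hat\theta)-\ell(\theta^*)}{np}\le-\sum_{j\in S}\frac{n_j}n\min_k\KL(\xi_j^*,\hat\xi_k)+O_P(p^{-1/2}).
\]
In both cases there is a random map $\pi$ with $\hat\xi_{\pi(j)}-\xi_j^*=o_P(1)$ for $j\in S$. It is injective w.h.p.

\emph{Step 2: labels.} Lemma \ref{L1} and \eqref{basic} give $J(\hat\theta)\le J(\theta^*)+Cb/\lambda+o_P(1)$. That is,
\[
\Big\{\sum_{j\in S}(\mu_j^*-\tau_{\pi(j)})^2-\sum_{j\in S}(\mu_j^*-\tau_j)^2\Big\}+\sum_{k\notin\pi(S)}(\hat\mu_k-\tau_k)^2\le\frac{Cb}\lambda+o_P(1).
\]
By (A), the term in braces exceeds a positive constant unless $\pi$ is the identity. So for each $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{loc}
\lambda\ge C_\eta b\quad\Longrightarrow\quad\hat\theta\in U_\eta\text{ w.h.p., and }\hat\xi_j-\xi_j^*=o_P(1)\text{ for }j\in S .
\end{equation}

\emph{Step 3: proportions.} For constant $p$, \eqref{weak} and \eqref{loc} give $\hat\alpha-\alpha^*=o_P(1)$. Now let $p\to\infty$ and $\hat\theta\in U_{\eta_0}$. On $G_j$ we have $\hat h\le(\hat\alpha_j+e^{-cp})f_{\hat\xi_j}$. By \eqref{kkt}, \eqref{sep} and Markov's inequality,
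\[
\hat\alpha_j+e^{-cp}\ge P_n(G_j)\ge n_j/n-O_P(e^{-cp})\qquad(j\in S).
\]
Both $\hat\alpha$ and $(n_k/n)$ sum to one, so
\begin{equation}\label{crude}
\max_k|\hat\alpha_k-n_k/n|=O_P(e^{-cp}),\qquad\hat\theta\in U^+\text{ w.h.p.}
\end{equation}
This proves (a).

\emph{Step 4: a preliminary rate.} If $n\to\infty$, both lemmas and \eqref{basic} give $cnH^2(\hat\theta)\le O_P(b)+C\lambda H(\hat\theta)$ w.h.p. Hence
\begin{equation}\label{prel}
H(\hat\theta)+D(\hat\theta)=O_P(\sqrt{b/n}+\lambda/n).
\end{equation}
For constant $n$ this is trivial. For constant $p$ it proves (b), since the oracle has error $O_P(n^{-1/2})$.

\emph{Step 5: comparison with the oracle.} Fix $j\in S$. W.h.p.\ $\hat\alpha_j>0$ and $\hat\xi_j$ is interior. Then \eqref{kkt} and the score equations for $\mu_j$ and $v_j$ read
\[
P_n(w_{j,\hat\theta}\,t)=\hat\alpha_jM(\hat\xi_j)+\epsilon_j(0,1,2\hat\mu_j),\qquad\epsilon_j=\frac{\lambda\hat v_j(\hat\mu_j-\tau_j)}{np}.
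\]
Put $\psi_\theta(z,x)=(w_{j,\theta}(x)-\one\{z=j\})t(x)$. Subtracting the equations that define $\tilde\xi_j$ gives
\begin{equation}\label{id}
\hat\alpha_jM(\hat\xi_j)-\frac{n_j}nM(\tilde\xi_j)+\epsilon_j(0,1,2\hat\mu_j)=P_n\psi_{\hat\theta}.
\end{equation}
Let $p\to\infty$. By \eqref{post} and \eqref{sep}, on $U^+$ we have $|\psi_\theta|\le\Omega|t|$, where $\Omega=Ce^{-cp}+\one\{x\notin G_z\}$ satisfies $P(\Omega|t|^2)\le Ce^{-cp}$. So \eqref{vc} gives
\begin{equation}\label{emp}
(P_n-P)\psi_{\hat\theta}=O_P(e^{-cp}n^{-1/2}).
\end{equation}
To bound $P\psi_{\hat\theta}$, put $g=(w_{j,\hat\theta}-\one_{G_j})t$ and
\[
\Gamma(\theta)=\alpha_jM(\xi_j)-\int_{G_j}th_\theta=\alpha_j\int_{G_j^c}tf_{\xi_j}-\sum_{k\ne j}\alpha_k\int_{G_j}tf_{\xi_k}.
\]
Then $P\psi_{\hat\theta}=\int gh^*-\Gamma(\theta^*)$ and $\int g\hat h=\Gamma(\hat\theta)$, so
\[
P\psi_{\hat\theta}=\int g\,(h^*-\hat h)+\Gamma(\hat\theta)-\Gamma(\theta^*).
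\]
By \eqref{lin} and \eqref{sep}, the integrals in the second expression for $\Gamma$ and their gradients are $O(e^{-cp})$ on $U_{\eta_0}$. Since $\alpha_k^*=0$ for $k\notin S$, it follows that $|\Gamma(\hat\theta)-\Gamma(\theta^*)|\le Ce^{-cp}D(\hat\theta)$. By the Cauchy--Schwarz inequality, \eqref{sep} and \eqref{post},
\[
\Big|\int g\,(h^*-\hat h)\Big|^2\le2H^2(\hat\theta)\int|g|^2(h^*+\hat h)\le CH^2(\hat\theta)\Big(e^{-cp}+\sum_{k\notin S}\hat\alpha_k\Big).
\]
With \eqref{crude}, \eqref{prel} and \eqref{emp} we obtain $P_n\psi_{\hat\theta}=O_P(r)$, after decreasing $c$ to absorb a factor $p$.

The first coordinate of \eqref{id} gives the bound on $\hat\alpha_j$ for $j\in S$, and summation gives it for $k\notin S$. The other two coordinates give the bound on $\hat\xi_j$, because $\hat\alpha_j\ge a$ and $M$ has a locally Lipschitz inverse.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

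\begin{proof}
(a) The better injection gives a parameter $\theta'$ with $h_{\theta'}=h^*$ and $J(\theta')<J(\theta^*)$. Lemma \ref{L1} gives $J(\hat\theta)\le J(\theta')+o_P(1)$, whereas consistency would give $J(\hat\theta)=J(\theta^*)+o_P(1)$.

(b) Under consistency, \eqref{id} holds w.h.p.\ and its first two terms cancel up to $o_P(1)$. Its right side is also $o_P(1)$. For $p\to\infty$ this follows from $|\psi_{\hat\theta}|\le\Omega|t|$. For constant $p$ it follows from \eqref{vc}, $P\psi_{\theta^*}=0$ and dominated convergence. Thus $\epsilon_j=o_P(1)$, which forces $\lambda/(np)\to0$.

(c) Let $\ell_c(\theta)=\sum_i\log\{\alpha_{Z_i}f_{\xi_{Z_i}}(X_i)\}$. Wilks' theorem for multinomial and normal samples gives $\sup\ell_c=\ell_c(\theta^*)+O_P(1)$. Since $ne^{-cp}\to0$, w.h.p.\ $X_i\in G_{Z_i}$ for all $i$, and then
\begin{equation}\label{complete}
0\le\ell-\ell_c\le Cne^{-cp}=o(1)\quad\text{on }U^+ .
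\end{equation}
For small $\eta$ we have $V_\eta\subseteq U^+$ w.h.p., and so
\begin{equation}\label{inside}
\sup_{V_\eta}(\ell-\lambda J)\le\ell_c(\theta^*)-\lambda J(\theta^*)+C\eta\lambda+O_P(1).
\end{equation}

Take $j,k$ attaining $\Delta$. Given the states, the variables $Y_i=\sqrt{p/v_j^*}(\bar X_i-\mu_j^*)$ with $Z_i=j$ form a standard normal sample of size $n_j$. Liu and Shao \cite{LS} proved that for such a sample
\[
2\sup_{\varepsilon\in[0,1],\,m\in\R}\sum_i\log(1-\varepsilon+\varepsilon e^{mY_i-m^2/2})-\log\log n_j
\]
converges in distribution. Projecting $m$ onto the range of the $Y_i$ decreases no term. So there is a maximizer $(\varepsilon,m)$ with $|m|=O_P(\sqrt{\log n})=o_P(\sqrt p)$.

Obtain $\theta'$ from $\theta^*$ by moving the weight $\varepsilon\alpha_j^*$ from state $j$ to state $k$ and setting $\xi_k'=(\mu_j^*+m\sqrt{v_j^*/p},v_j^*)$. Then w.h.p.\ $\theta'\in\Theta$, and
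\[
\ell(\theta')-\lambda J(\theta')\ge\ell_c(\theta^*)-\lambda J(\theta^*)+\tfrac12\log\log n-\tfrac12\lambda(\Delta^2+o_P(1))-O_P(1).
\]
For small $\eta$ this exceeds the right side of \eqref{inside} w.h.p.

(d) Let $\Theta'=\{\theta\in U_{\eta'}:D(\theta)\le\eta'\}$ with $\eta'$ small. On $\Theta'$ the absent means stay strictly inside $(\tau_1,\tau_K)$ and the present variances are close to $1$. Hence, for some $\zeta>0$,
\[
|h_\theta-h^*|(x)\le CD(\theta)e^{-(x-\tau_K+\zeta)^2/4}\qquad(x\ge\tau_K).
\]
The square of this exponential, divided by $h^*$, is at most $Ce^{-\zeta x}$. The left tail is symmetric. Thus $|h_\theta/h^*-1|\le D(\theta)\Phi$ for some $\Phi\in L^2(P)$. Lemma \ref{L2} gives $D\le CH\le C\|h_\theta/h^*-1\|_{L^2(P)}$, so Lemma \ref{L4} below yields $\sup_{\Theta'}\ell-\ell(\theta^*)=O_P(1)$.

We next show that $T_n=\sup_\Theta\ell-\ell(\theta^*)$ tends to infinity in probability, following Hartigan \cite{Ha}. For integers $m\ge2$, let $s_m$ be $f_{(\tau_K,2-1/m)}/h^*-1$ divided by its $L^2(P)$ norm. These norms are finite, and they diverge by Fatou's lemma. So $s_m\to0$ pointwise, hence weakly in $L^2(P)$, and along a subsequence all pairwise correlations are at most $1/2$. A second-order expansion along the mixtures of $h^*$ with $f_{(\tau_K,2-1/m)}$ gives
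\[
T_n\ge\tfrac12(\sqrt nP_ns_m)_+^2+o_P(1)\quad\text{for each }m .
\]
The multivariate central limit theorem and Slepian's inequality prove the claim.

Choose an increasing $\lambda\to\infty$ so slowly that $\lambda=o(n)$ and $T_n/\lambda\to\infty$ in probability. Then $\ell(\hat\theta)-\ell(\theta^*)\ge T_n-C\lambda\to\infty$, so $\hat\theta\notin\Theta'$ w.h.p. For small $\eta$ we have $V_\eta\subseteq\Theta'$ w.h.p., which finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
(a) Let $\kappa_k>\gamma$; then $p\to\infty$. Choose $0<\zeta<\min_S|\tau_k-\mu_j^*|$ such that $(|\tau_k-\mu_j^*|-\zeta)^2>2\gamma v_j^*$ for all $j\in S$. By a union bound, for a large constant $C_1$, w.h.p.\ all observations lie in
\[
\mathcal E=\{x:|t(x)|\le C_1,\ |\bar x-\tau_k|\ge\zeta\}.
\]
Let $\eta\le\eta_0$ and $C_0\ge C_\eta$. By \eqref{loc} and \eqref{crude}, $\hat\theta\in U_\eta\cap U^+$ w.h.p. Let $\mathcal V$ be a finite $\eta$-net of $[v_-,v_+]$. By \eqref{lin}, w.h.p.
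\[
P_n\frac{f_{\hat\xi_k}}{\hat h}\le a^{-1}e^{C\eta p}\sum_{v\in\mathcal V}P_n\Big(\one_{\mathcal E}\frac{f_{(\tau_k,v)}}{h^*}\Big),
\]
with $C$ independent of $\eta$. Each summand has expectation $\int_{\mathcal E}f_{(\tau_k,v)}\le2e^{-p\zeta^2/(2v_+)}$. For small $\eta$ the right side is therefore $o_P(1)$, and \eqref{kkt} forces $\hat\alpha_k=0$ w.h.p. The likelihood then does not involve $\mu_k$, so $\hat\mu_k=\tau_k$. The last assertion follows from \eqref{loc} and \eqref{crude}.

(b) Suppose, for a contradiction, that $\Pr(\hat S=S)\to1$ along a subsequence on which $(\log n)/p\to\gamma\in(\kappa,\infty]$. Take $k\notin S$ and $l\in S$ attaining $\kappa$, and put
\[
\xi=(\tau_k,v_l^*),\qquad W=f_\xi/h^*,\qquad\Sigma=\sum_i(W(X_i)-1).
\]

\emph{Step 1: $\Sigma\le O_P(p\sqrt n)$.} Work on the event $\hat S=S$. Along the segment from $\theta^*$ to $\hat\theta$ the absent proportions vanish. The gradient of $w_{j,\theta}$ in the present parameters is at most $Cp|t|w_{j,\theta}(1-w_{j,\theta})\le Cp|t|\Omega$. Since $P\psi_{\theta^*}=0$, we get $|P\psi_{\hat\theta}|\le Ce^{-cp}D(\hat\theta)$. Together with \eqref{id} and \eqref{emp} for all $j\in S$, this gives $D(\hat\theta)\le O_P(n^{-1/2})+O_P(e^{-cp})D(\hat\theta)$. Thus $D(\hat\theta)=O_P(n^{-1/2})$.

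Replacing $\hat\xi_k$ by $\xi$ gives another maximizer, so $P_n(f_\xi/\hat h)\le1$ by \eqref{kkt}. By \eqref{lin}, $h^*/\hat h\ge\exp(-CpD(\hat\theta)|t|)\ge1-CpD(\hat\theta)|t|$. Therefore
\[
\Sigma/n\le CpD(\hat\theta)P_n(W|t|)=O_P(pn^{-1/2}),
\]
because $P(W|t|)=\int|t|f_\xi\le C$. It remains to prove the incompatible statement
\begin{equation}\label{anti}
\liminf\Pr(\Sigma\ge c\sqrt n\,e^{\kappa p/4})>0 .
\end{equation}

\emph{Step 2: the tail of $W$.} Write $E_\xi$ and $\Pr_\xi$ for expectation and probability under $f_\xi$, and let $Q(u)=\Pr_\xi(\log W>u)$. Under $f_\xi$ we have $p^{-1}\log(f_\xi/f_j)\to\KL(\xi,\xi_j^*)\ge\kappa$ for all $j\in S$. Also $W\le f_\xi/(af_l)$ and $\log(f_\xi/f_l)\sim N(\kappa p,2\kappa p)$. Hence
\begin{equation}\label{tail}
Q(\kappa p/2)\to1,\qquad Q(\gamma'p)\le e^{-cp}\ \text{ for each fixed }\gamma'>\kappa,\qquad E_\xi W^2\le Ce^{6\kappa p}.
\end{equation}
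If $\gamma=\infty$, then $PW^2=E_\xi W\ge\frac12e^{\kappa p/2}$ and $PW^3=E_\xi W^2=o(\sqrt n)$. Lyapunov's central limit theorem gives \eqref{anti}.

Now let $\gamma<\infty$. Under $f_\xi$ the statistic $T=(\sum_mx_m,\sum_mx_m^2)$ has density proportional to $(T_2-T_1^2/p)_+^{(p-3)/2}$ times the exponential of a linear function. This density is log-concave for $p>3$. Each $\log(f_j/f_\xi)$ is affine in $T$, so $\log W$ is concave in $T$. Marginals of log-concave functions are log-concave \cite{Pr}, and hence $Q$ is log-concave.

Define the scale $B\in(0,n]$ by $B/n=E_\xi\min(W/B,1)$, that is,
\begin{equation}\label{scale}
nP[(W/B)^2;W\le B]+nP[W/B;W>B]=1 .
\end{equation}
The first part of \eqref{tail} gives $B/n\ge\frac12\min(e^{\kappa p/2}/B,1)$, so $B\ge\frac12\sqrt n\,e^{\kappa p/4}$. For $\kappa<\gamma'<\gamma$ we have $B/n\le e^{\gamma'p}/B+Q(\gamma'p)$, so
\[
Q(\log B)\le B/n\le(e^{\gamma'p}/n)^{1/2}+Q(\gamma'p)\le e^{-cp}.
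\]
Since $Q(0)\ge1/2$ and $0<\log B\le Cp$, log-concavity gives a constant $\beta\in(0,1]$ with $Q(\log B+u)\le e^{-\beta u}B/n$ for all $u\ge0$. Put $q=1+\beta/2$. Integrating this tail bound,
\begin{equation}\label{mom}
nP[(W/B)^q;W>B]=\frac nBE_\xi[(W/B)^{q-1};W>B]\le2 .
\end{equation}

\emph{Step 3: $\Sigma$ fluctuates on the scale $B$.} Split $W$ at $B$ and centre both parts. Apply \eqref{scale} to the variance of the lower part, and \eqref{mom} with the von Bahr--Esseen inequality to the upper part. This gives $\|\Sigma\|_q\le CB$.

One of the two terms in \eqref{scale} is at least $1/2$. If it is the second, H\"older's inequality and \eqref{mom} give $nP(W>B)\ge c$. In either case $Y=\sum_i\min(W(X_i)^2/B^2,1)$ satisfies $c\le EY\le1$ and $EY^2\le2$, so $E\sqrt Y\ge c$. As $E\Sigma=0$, the Marcinkiewicz--Zygmund inequality gives
\[
2E\Sigma_+=E|\Sigma|\ge cE\Big(\sum_i(W(X_i)-1)^2\Big)^{1/2}\ge c(BE\sqrt Y-\sqrt n)\ge cB .
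\]
Finally, $\frac12E\Sigma_+\le\|\Sigma\|_q\Pr(\Sigma>\frac12E\Sigma_+)^{1-1/q}$. Hence $\Pr(\Sigma>cB)\ge c$, which proves \eqref{anti}.
\end{proof}

\subsection{Proof of Lemma \ref{L1}}

We first prove two auxiliary statements. The first is a Nikolskii-type inequality. Related inequalities are known for exponential sums \cite{BE} and for analytic families \cite{FY}.

\begin{lemma}\label{L3}
Fix integers $m,d$ and a number $A$, and let $\|\cdot\|_0$ be the $L^2$ norm on $[-1,1]^d$.
\begin{itemize}
\item[(i)] If $\phi=\sum_{i\le m}c_ie^{q_i}$, where the $c_i$ are real and the $q_i$ are real polynomials of degree at most two with coefficients bounded by $A$, then $|\phi|+|\nabla\phi|\le C\|\phi\|_0$ on $[-1,1]^d$.
\item[(ii)] If $p=d$, $v'>v_+$ and $\phi=\sum_{i\le m}c_if_{\xi_i}$ with $\xi_i\in\Xi$, then $|\phi(x)|\le C\|\phi\|_0e^{-|x|^2/(2v')}$ on $\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
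By homogeneity assume $|c_i|\le1$, so that $\phi=\phi_\vartheta$ with $\vartheta$ in a compact box. Let $\|\phi\|_1$ be the $L^2$ Sobolev norm of order $d+2$ of $\phi$ on the cube in case (i), and of $\phi e^{|x|^2/(2v')}$ on $\R^d$ in case (ii). By Sobolev embedding it suffices to show $\|\phi\|_1\le C\|\phi\|_0$. For both norms, $\vartheta\mapsto\phi_\vartheta$ extends holomorphically near the box, so the squared norms are real analytic in $\vartheta$.

If no such $C$ exists, the semianalytic set
\[
\{(\vartheta,\varepsilon):\vartheta\text{ in the box},\ 0<\varepsilon<1,\ \|\phi_\vartheta\|_0^2<\varepsilon\|\phi_\vartheta\|_1^2\}
\]
has a limit point with $\varepsilon=0$. The curve selection lemma \cite{Lo} gives an analytic arc $(\vartheta(s),\varepsilon(s))$ that starts at this point and lies in the set for small $s>0$. Then $\phi_{\vartheta(s)}=s^lG+O(s^{l+1})$ in both norms, where $G$ is the first nonzero Taylor coefficient. The function $G$ is entire in $x$, so $\|G\|_0>0$. The ratio of the two norms thus has a positive limit along the arc, contradicting $\varepsilon(s)\to0$.
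\end{proof}

The second statement uses an argument of Gassiat \cite{Ga}. Put $\chi(\theta)=\|h_\theta/h^*-1\|_{L^2(P)}$, and note that $\chi\ge H$.

\begin{lemma}\label{L4}
Let $p$ be fixed. Suppose that on $\Theta'\subseteq\Theta$ we have $\chi<\infty$ and $|h_\theta/h^*-1|\le\chi(\theta)\Phi$ with $\Phi\in L^2(P)$. Then $\sup_{\Theta'}\{\ell-\ell(\theta^*)+cnH^2\}\le O_P(1)$ for some $c>0$.
\end{lemma}

\begin{proof}
For $\chi(\theta)>0$ let $s=(h_\theta/h^*-1)/\chi(\theta)$. From $1=Ps^2\le AP|s|+P[\Phi^2;\Phi>A]$ with $A$ large, we get $P|s|\ge c$. As $Ps=0$, the negative part satisfies $Ps_-^2\ge c$. By \eqref{vc} and the uniform law of large numbers, $\sup|P_ns|=O_P(n^{-1/2})$ and w.h.p.\ $\inf P_ns_-^2\ge c$. The inequality $\log(1+x)\le x-x_-^2/2$ gives, uniformly on $\Theta'$,
\[
\ell-\ell(\theta^*)\le O_P(\sqrt n)\chi-cn\chi^2\le O_P(1)-cn\chi^2/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
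If $b=1$, take $v_+<v'<2\max_Sv_j^*$. By Lemma \ref{L3}(ii), Lemma \ref{L4} applies on $\Theta$ with $\Phi=Ce^{-|x|^2/(2v')}/h^*$.

For the general case fix $j\in S$, and put $u_1=\sqrt{p/v_j^*}(\bar x-\mu_j^*)$ and $u_2=|x-\bar x\one_p|^2/v_j^*$. Under $f_j$ these are independent, with laws $N(0,1)$ and $\chi^2_{p-1}$. When $p=1$ we have $u_2=0$, and this coordinate is omitted from the cells below. With $\nu=v_j^*/v$ and $m=\sqrt{p/v_j^*}(\mu-\mu_j^*)$,
\begin{equation}\label{ratio}
\log\frac{f_\xi}{f_j}=\frac p2(\log\nu+1-\nu)+\frac{1-\nu}2(u_2-p)+\frac{u_1^2}2-\frac\nu2(u_1-m)^2 .
\end{equation}
The first term is at most $-cp(1-\nu)^2$. So \eqref{ratio} is at most $C(u_2-p)^2/p+u_1^2/2$, which has bounded mean. This proves the lemma for constant $n$.

Now let $n\to\infty$ and $L=\log n$. We bound a local bracketing entropy; see \cite{GH} for the role of such bounds in location mixtures. All estimates are uniform in $p$.

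\emph{Step 1: cells.} Let $\mathcal B_j$ be the region
\[
|u_1|\le L,\qquad\max(n^{-4},p-L^2\sqrt p)\le u_2\le p+L^2\sqrt p ,
\]
and let $\mathcal B=\bigcup_S\mathcal B_j$. Standard tail bounds and $\Pr(\chi_1^2<n^{-4})\le n^{-2}$ give $P(\mathcal B^c)\le Cn^{-2}$. We cut $\mathcal B_j$ into at most $CL^{11}$ rectangles, called cells, with two properties.
\begin{itemize}
\item The log density of $(u_1,u_2)$ under $f_j$ oscillates by at most $C$ on each cell.
\item Every $\xi\in\Xi$ is either \emph{tame}, meaning that \eqref{ratio} oscillates by at most $C$ on each cell, or satisfies $f_\xi/f_j\le n^{-8}$ on $\mathcal B_j$.
\end{itemize}
In $u_1$ we use intervals of length at most $L^{-3}$.

If $p\le L^6$, we use intervals in $u_2$ whose endpoints have ratio at most $1+L^{-6}$. There are $O(L^7)$ of them, each of length at most $2$. Both properties hold with every $\xi$ tame, because $|m|\le CL^3$.

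If $p>L^6$, we use intervals in $u_2$ of length at most $\sqrt pL^{-3}$. The log density of $u_2$ has derivative $O(L^2/\sqrt p)$, which gives the first property. Put $y=\sqrt p|1-\nu|+|m|$. If $y\le L^3$, then $\xi$ is tame. If $y>L^3$, then \eqref{ratio} is at most $-cy^2+CL^2y+L^2/2\le-8L$ on $\mathcal B_j$.

\emph{Step 2: regularity on a cell.} Collapse $\mathcal B^c$ to one point $\dagger$. Let $\bar H(\theta)$ be the Hellinger distance between the collapsed laws of $h_\theta$ and $h^*$. Then
\begin{equation}\label{coll}
H^2\le\bar H^2+2P(\mathcal B^c)^{1/2}\le\bar H^2+C/n .
\end{equation}
Write $(1+g_\theta)^2$ for the ratio of the collapsed densities, so that $g_\theta=\sqrt{h_\theta/h^*}-1$ on $\mathcal B$. Let $n^{-1/2}\le\delta\le5$ and $\bar H(\theta)\le\delta$. Take a cell $I\subseteq\mathcal B_j$, rescale it to $[-1,1]^d$ with $d\le2$, and put $e_I=\delta P(I)^{-1/2}\ge n^{-1/2}$.

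Let $A$ and $A^*$ be the sums $h_\theta/f_j$ and $h^*/f_j$ with the terms that are not tame deleted. The deleted parts are at most $n^{-8}$. Moreover $A^*\ge a$, $|\nabla A|\le CA$ and $|\nabla A^*|\le CA^*$. In particular the density of $(u_1,u_2)$ under $P$ varies by a bounded factor on $I$, so $\|g_\theta\|_0\le Ce_I$. The function
\[
\tilde g=\sqrt{A/A^*}-1=\frac{A-A^*}{\sqrt{A^*}(\sqrt A+\sqrt{A^*})}
\]
satisfies $|g_\theta-\tilde g|\le Cn^{-4}(1+|g_\theta|)$, so $\|\tilde g\|_0\le Ce_I$ as well. Its denominator has bounded logarithmic gradient. Lemma \ref{L3}(i) applies to its numerator, since a quadratic of bounded oscillation on the cube has bounded nonconstant coefficients. Hence $|\tilde g|+|\nabla\tilde g|\le Ce_I$, and for $u,u'$ in the rescaled cell,
\begin{equation}\label{reg}
|g_\theta(u)|\le Ce_I,\qquad|g_\theta(u)-g_\theta(u')|\le Ce_I(|u-u'|+n^{-3}).
\end{equation}

\emph{Step 3: brackets.} Let $n^{-3}\le\omega\le1$. Place an $\omega$-net in each rescaled cell $I$. At each net point, compare $g_\theta$ with the multiples of $\omega e_I$ in $[-Ce_I,Ce_I]$. There are at most $CL^{11}\omega^{-3}$ comparisons. By the VC property and Sauer's lemma, they have at most $(CL/\omega)^C$ joint outcomes. Record also $g_\theta(\dagger)P(\mathcal B^c)^{1/2}\in[-\delta,\delta]$ to accuracy $\omega\delta$.

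By \eqref{reg}, two functions with the same record differ by at most $C\omega e_I$ on each cell $I$. Their pointwise infimum and supremum over a record form a bracket of $L^2(P)$ width at most $CL^6\omega\delta$. So the Hellinger bracketing entropy of the collapsed laws with $\bar H\le\delta$, at scale $s\in[n^{-2},\delta]$, is at most
\begin{equation}\label{ent}
C\log(CL\delta/s).
\end{equation}

\emph{Step 4: the likelihood.} Theorem 1 of Wong and Shen \cite{WS} provides absolute constants $c_1,\dots,c_4>0$ with the following property. If a class of densities has Hellinger bracketing entropy $\mathcal H$ and
\[
\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}\mathcal H^{1/2}(s/c_3)\,ds\le c_4\sqrt n\,\varepsilon^2,
\]
then, outside an event of probability at most $4e^{-c_2n\varepsilon^2}$, every member at Hellinger distance at least $\varepsilon$ from the truth has log likelihood ratio at most $-c_1n\varepsilon^2$. We may take $c_3\ge1$.

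Let $\varepsilon_0^2=C_2(\log L)/n$. To cover also the laws near the truth, multiply each collapsed law of $h_\theta$ by $1-\varepsilon_0^2$ and put mass $\varepsilon_0^2$ on a new point. The distance $H'$ of this law from the collapsed true law satisfies $H'^2\ge\varepsilon_0^2+\bar H^2/2$.

For $\varepsilon=2^i\varepsilon_0\le\sqrt2$ with $i\ge0$, the shell $\varepsilon\le H'<2\varepsilon$ lies in $\{\bar H\le3\varepsilon\}$. By \eqref{ent} its entropy integral is at most $C\varepsilon\sqrt{\log L}$, so the theorem applies once $C_2$ is large. The exceptional probabilities sum to $o(1)$, and w.h.p.\ all observations lie in $\mathcal B$. Therefore w.h.p., for all $\theta$,
\[
n\log(1-\varepsilon_0^2)+\ell(\theta)-\ell(\theta^*)\le-c_1nH'^2/4\le-c_1n\bar H^2/8 .
\]
Together with \eqref{coll}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{L2}}

\begin{proof}
Passing to the first coordinate does not increase $H$, so let $p=1$. If the lemma fails, there are $\theta^m\in U_{1/m}$ with $0<D(\theta^m)\to0$ and $\|h_{\theta^m}-h^*\|_{L^1}/D(\theta^m)\to0$. Along a subsequence, the absent variances converge to limits $v_k$, and the increments appearing in $D$, divided by $D$, converge to limits that are not all zero. Taylor's formula and Fatou's lemma give
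\[
\sum_{j\in S}(a_jf_j+a_j'\partial_\mu f_j+a_j''\partial_vf_j)+\sum_{k\notin S}a_kf_{(\tau_k,v_k)}=0,
\]
with coefficients not all zero. By (A) the $K$ normal densities here have distinct means. Comparing their growth as $x\to+\infty$ shows that they are linearly independent over the polynomials. Since $1$, $\partial_\mu\log f_j$ and $\partial_v\log f_j$ are polynomials of degrees $0$, $1$ and $2$, all coefficients vanish. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}

\begin{proof}
W.h.p.\ both estimates lie in their sets $U_{\eta_0}$, and every observation lies in the set $G_j$ of its own state and sample. The argument of Step 3 in the proof of Theorem \ref{T1} applies to each of $F$, $F'$ and $F+F'$. It shows that w.h.p.\ their maximizers satisfy $\min_S\alpha_j\ge a$. The separate and pooled state frequencies satisfy this too.

On this set, \eqref{complete} shows that $F(\alpha)$ equals $\sum_Sn_j\log\alpha_j$ up to a term free of $\alpha$ and a uniform $o(1)$, and likewise for $F'$. Hence $\Lambda$ differs by $o_P(1)$ from the log likelihood ratio for homogeneity in the $2\times|S|$ table of true states. Twice that ratio converges in distribution to $\chi^2_{|S|-1}$.
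\end{proof}

\end{document}
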